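# Robust Multiarmed Bandits Are EXPTIME-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gittins's theorem solves the classical bandit problem one arm at a time. Kim and Lim (2016) introduced a robust version, in which an adversary may alter transition probabilities at a relative entropy cost, and proposed a robust Gittins index as a heuristic for it. We determine the complexity of this problem. When the data and the accuracy are written in binary, approximating the robust value and finding a near-optimal action are both complete for exponential time. No polynomial-time algorithm exists, and this conclusion needs no unproved conjecture. The hard instances have nominally independent arms with a bounded number of states and a common penalty parameter. They use a discount factor close to one, a small penalty parameter, and exponentially fine accuracy. When these three quantities are only inverse polynomial, the problem remains PSPACE-hard. We also bound what index policies can achieve. No index rule can guarantee more than 4/5 of the optimal surplus over retirement, and the robust Gittins index always earns at least 3/5 of it, for arbitrary arm-dependent penalty parameters.

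*Keywords*: bandit problems; robust control; relative entropy; computational complexity; index policies

## 1. Introduction

A bandit problem with $p$ arms is a dynamic program with exponentially many states. It is nevertheless tractable, because an optimal policy can be assembled from $p$ one-armed calculations (Gittins 1979). This is the main reason the model is used.

Kim and Lim (2016) asked how to act when the transition probabilities are not trusted. In their model an adversary ("nature") may replace the transition law of the active arm and pays a relative entropy penalty for doing so. They observed that nature's best response depends on the states of all the arms, so that the usual argument for index optimality breaks down. They therefore proposed a robust Gittins index policy and assessed it instance by instance.

The failure of one argument does not show that a problem is intractable. Each robust arm still has a single action and stays frozen when it is not played. Moreover, entropy penalties are closely related to exponential utility, for which an index theorem does hold in a related model (Denardo et al. 2007). A different index, or some other efficient method, might therefore have solved the robust problem exactly.

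We show that no such method exists. Robust bandits with arms of bounded size can simulate every exponential-time computation. The mechanism is a threat. At any time, nature can send the arms down terminal reward sequences that depend on their current states. Discounting makes the combined value of these sequences a nonlinear function of the joint state, and this function can be designed to enforce local rules of our choice. The decision maker must then obey those rules even if the threat is never carried out.

### 1.1. Relevant Literature

Robust dynamic programming with rectangular uncertainty was developed by Iyengar (2005) and Nilim and El Ghaoui (2005). Caro and Das Gupta (2022) apply it to bandits and show that the robust index policy can be suboptimal. Kim and Lim (2016) study the penalty formulation considered here. Cohen and Treetanthiploet (2022) recover an index theorem under nonlinear expectations by relaxing the notion of optimality. These papers do not classify the complexity of the problem.

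The closest complexity results are those of Papadimitriou and Tsitsiklis (1999). They prove that restless bandits are PSPACE-hard and that the control of queueing networks is complete for exponential time. In those models, either passive arms move or the components interact directly. Neither happens here.

Morris (1981) shows that sums of combinatorial games are PSPACE-complete, but there both players choose the component in which to move. Wiesemann et al. (2013) and Suilen and Pérez (2026) study the complexity of robust decision processes whose states are listed explicitly. Kosoy and Pathak (2026) study the tractability of a regret-based learning model that is also called a robust bandit.

Our reduction starts from alternating machines (Chandra et al. 1981). Its intermediate game is in the tradition of Stockmeyer and Chandra (1979), and it uses the standard device of synchronizing cells with counters modulo three (Nakamura 1974). The new step is to embed such a game in a bandit problem.

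Our analysis of the robust Gittins index uses the prevailing charges of Weber (1992), which Cohen and Treetanthiploet (2022) also adapt to ambiguity. It borrows from the literature on adaptivity gaps the idea of freezing an adaptive strategy along a random path (Gupta et al. 2017).

### 1.2. Summary of Contributions

Theorem 1 shows that the robust bandit problem is EXPTIME-complete when the accuracy is given in binary, and PSPACE-hard at inverse-polynomial accuracy. Corollary 1 rules out a fully polynomial-time approximation scheme, unless P = PSPACE, for every fixed penalty parameter and rewards in $[0,1]$. These results concern high accuracy and discount factors near one. They do not decide whether a polynomial-time algorithm exists for each fixed relative accuracy.

Theorems 2 and 3 show that the best worst-case ratio attainable by an index rule lies between 3/5 and 4/5. We do not claim that either constant is sharp.

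### 1.3. Outline of Paper

We recall the model in §2 and determine its complexity in §3. Index policies are treated in §4, and §5 concludes. Supporting proofs are in the appendices.

## 2. The Robust Bandit Model

Arm $i\in\{1,\dots,p\}$ has a finite state space, rewards $r^i$, a nominal transition kernel $\rho^i$, and a penalty parameter $\theta^i\in(0,\infty)$. The discount factor is $\alpha\in(0,1)$.

At each stage the decision maker either retires with payment $M$ or plays an arm. If arm $i$ is played in state $x^i$, nature chooses the law $\nu$ of that arm's next state. The decision maker receives
$$r^i(x^i)+\theta^i\mathcal R(\nu\mid\rho^i(x^i,\cdot)),$$
where $\mathcal R$ is relative entropy. The other arms do not move. The decision maker maximizes, and nature minimizes, the expected discounted total. Both may use the whole history.

The value $V$ is the unique solution of
$$V(x)=\max\Big\{M,\ \max_i H^i(x)\Big\},\qquad H^i(x)=r^i(x^i)-\theta^i\log\sum_y\rho^i(x^i,y)\,e^{-\alpha V(x^{i-},y)/\theta^i},\tag{1}$$
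where $(x^{i-},y)$ is $x$ with its $i$th coordinate replaced by $y$ (Kim and Lim 2016, Theorem 2 and Equation (16)). An action is *$\varepsilon$-optimal* at $x$ if its term in (1) is at least $V(x)-\varepsilon$.

Let $V^i(x^i;z)$ be the value of arm $i$ alone when the retirement payment is $z$. The *robust Gittins index* is
$$G^i(x^i)=\inf\{z:V^i(x^i;z)=z\}.$$
The robust Gittins policy plays an arm of largest index and retires once all indices are at most $M$. Ties go to the lowest label. We write $V_G$ for the worst-case value of this policy.

## 3. Complexity of the Robust Problem

### 3.1. Main Result

An input lists the arms, $\alpha$, $M$, a state $x$, and an accuracy $\varepsilon>0$. All numbers are rational and written in binary. The *value problem* asks for $V(x)$ to within $\varepsilon$. The *action problem* asks for an $\varepsilon$-optimal action at $x$.

**Theorem 1.** *Both problems can be solved in exponential time. Moreover, there are absolute constants $S$ and $c$ with the following property. Consider instances in which each arm has at most $S$ states, each nominal transition is uniform on at most three states, rewards lie in $[0,3]$, $M=0$, and all arms share one parameter $\theta$. On these instances:*

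*(i) both problems are EXPTIME-hard;*

*(ii) both problems are PSPACE-hard even if $1/(1-\alpha)$, $1/\theta$, and $1/\varepsilon$ are at most $p^c$.*

By (i) and the time hierarchy theorem, there is a $\gamma>0$ such that no deterministic algorithm solves either problem in time $2^{n^\gamma}$ on inputs of length $n$. In particular, no priority rule computable in polynomial time is always optimal, even if the priority of an arm may depend on the data and states of all the arms.

If arms may have polynomially many states, the penalty parameter need not be small relative to the rewards.

**Corollary 1.** *Fix any rational $\theta>0$. Unless P = PSPACE, there is no fully polynomial-time approximation scheme for $V(x)$ on instances with common parameter $\theta$, rewards in $[0,1]$, and $M=0$.*

### 3.2. Road Map

The proof has three parts.

(i) *A control game.* We encode a computation as a game in which the decision maker selects components, nature moves them, and certain local patterns are forbidden.

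(ii) *Exits.* We turn each component into an arm and allow nature to exit from it. The value of exiting from all arms is constant on permitted configurations and strictly smaller on the others.

(iii) *Neutral waiting.* We set the reward for a move of the game almost equal to the interest on that constant value. Time spent in the game is then nearly neutral, whereas any delay after the first exit is costly for nature.

### 3.3. A Control Game

A *control game* has $p$ components. Each is a finite directed graph in which every state has one or two successors. A *configuration* lists the current state of every component.

The game also has a list of *forbidden patterns*. Each pattern prescribes the states of between two and five components. A configuration is *safe* if it matches no pattern. One component, the *goal*, has states $0$ and $1$ and edges $0\to1$ and $1\to1$.

In each round the decision maker names a component, and nature moves it along an edge. The decision maker wins if the goal reaches state $1$ and every configuration up to and including that moment is safe. A configuration is *$L$-winning* if the decision maker can force a win from it within $L$ rounds. It is *losing* if nature can prevent a win forever.

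**Lemma 1.** *Let $\mathcal L$ be a language in EXPTIME. From a word $w$ one can construct, in polynomial time, a control game with at least $|w|$ components, a safe initial configuration with the goal at $0$, and an integer $L\le2^{\mathrm{poly}(|w|)}$, such that the following hold.*

*(a) The number of states of each component, and the number of patterns involving it, are bounded by a constant that depends only on $\mathcal L$.*

*(b) There are two deterministic components, Yes and No. Call Yes correct if $w\in\mathcal L$, and call No correct otherwise. Moving the correct component first leads to an $L$-winning configuration. Every other first move leads to a losing configuration.*

*If $\mathcal L$ is in PSPACE, then $L$ can be taken polynomial in $|w|$.*

The proof is in Appendix A.

### 3.4. Construction of the Arms

Fix a game from Lemma 1. For a pattern $e$, let $I_e$ be the set of components it involves, and let $k_e=|I_e|$.

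A *slot* is a pair $(e,A)$ with $A\subseteq I_e$, and its *size* is $k_e$. Number the slots $\ell=1,\dots,J$. Let $n_\ell$ be $2p$ plus the total size of the slots before $\ell$, and let $Z$ be $2p$ plus the total size of all slots.

Take any rational $\alpha\in(0,1)$ with
$$(1-\alpha)\max\{Z,L+1\}\le 1/8.\tag{2}$$
Then $\alpha^Z\ge7/8$ and $\alpha^{L+1}\ge7/8$. Define
$$\zeta=\frac1{4(J+1)},\qquad \delta=\frac{\zeta(1-\alpha)^4}{2},\qquad w_\ell=\zeta\,\alpha^{-n_\ell}\big(1+(-\alpha)^{|A|}\big)\quad\text{for }\ell=(e,A).$$
Note that $0<w_\ell<1/(J+1)$.

*Control states.* Arm $i$ contains the states of component $i$. Each pays $(1-\alpha)u$, where $u$ is defined in (5) below. The only exception is state $1$ of the goal, which pays $(1-\alpha)(u+\delta)$.

*Exit chains.* Each control state $s$ of arm $i$ has its own deterministic exit chain. The chain begins with a *bonus state*, which pays $3$. It continues with one state for each slot $\ell=(e,A)$ such that $i\in I_e$, in increasing order of $\ell$. It ends in an absorbing state that pays $0$.

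To define the reward in slot $\ell=(e,A)$, let $a_i=1$ if $s$ is the state that $e$ prescribes for component $i$, and let $a_i=0$ otherwise. The reward is
$$\frac{J+1-\ell}{J+1}+w_\ell\, b_i,\qquad b_i=\begin{cases}a_i,& i\in A,\\ 1-a_i,& i\notin A.\end{cases}$$
All slot rewards lie in $(0,1)$, and every reward in one slot exceeds every reward in a later slot.

*Transitions.* From a control state, the nominal kernel is uniform on its successors in the game together with its bonus state. A move to the bonus state is called an *exit*. We take $M=0$ and a common penalty parameter $\theta$. By Lemma 1(a), each arm has a bounded number of states.

Suppose that the arms exit from the control states $x=(x^1,\dots,x^p)$. The *liquidation schedule* first plays each arm twice in succession, once for its exit and once for its bonus. It then plays all slot states in decreasing order of reward and retires. Let $\Pi(x)$ be the slot rewards of this schedule, discounted to its first stage.

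**Lemma 2.** *There is a constant $\Pi_0$ such that, for every configuration $x$,*
$$\Pi(x)=\Pi_0-\frac{\zeta}{1-\alpha}\sum_{e\text{ matched by }x}(1-\alpha^2)^{k_e}.\tag{3}$$

*Proof.* Slot $\ell=(e,A)$ begins at stage $n_\ell$, and within it the arms with $b_i=1$ come first. Up to a constant, it therefore contributes
$$\alpha^{n_\ell}w_\ell\,\frac{1-\prod_{i\in I_e}\alpha^{b_i}}{1-\alpha}.$$
Sum over $A\subseteq I_e$. The part that can depend on $x$ is $-\zeta/(1-\alpha)$ times
$$\sum_{A}\big(1+(-\alpha)^{|A|}\big)\prod_{i\in A}\alpha^{a_i}\prod_{i\in I_e\setminus A}\alpha^{1-a_i}=\prod_{i\in I_e}\big(\alpha^{1-a_i}+\alpha^{a_i}\big)+\prod_{i\in I_e}\big(\alpha^{1-a_i}-\alpha^{1+a_i}\big).$$
The first product equals $(1+\alpha)^{k_e}$. The second equals $(1-\alpha^2)^{k_e}\prod_{i\in I_e} a_i$, which is nonzero exactly when $x$ matches $e$. □

If we ignore the extra reward in state $1$ of the goal, the liquidation schedule earns
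$$\Lambda(x)=\sum_{j=0}^{p-1}\alpha^{2j}\big((1-\alpha)u+3\alpha\big)+\Pi(x).\tag{4}$$
We define $u$ by the linear equation
$$\sum_{j=0}^{p-1}\alpha^{2j}\big((1-\alpha)u+3\alpha\big)+\Pi_0=u+\delta.\tag{5}$$
The coefficient of $u$ on the left is at most $(1-\alpha)p\le1/16$. Since a safe configuration exists, $0\le\Pi_0\le Z-2p$. Hence $0<u\le2Z$ and $(1-\alpha)u\le1/4$.

Because $2\le k_e\le5$, each matched pattern lowers (3) by at least $2\delta$ and at most $4\zeta(1-\alpha)$. There are at most $J$ patterns, so
$$\Lambda(x)=u+\delta\ \text{ if $x$ is safe},\qquad u-(1-\alpha)\le\Lambda(x)\le u-\delta\ \text{ otherwise}.\tag{6}$$

### 3.5. Lower Bound (Winning Configurations)

**Proposition 1.** *From a $K$-winning configuration, the decision maker can guarantee discounted rewards of at least $u+\alpha^K\delta$ on every possible sample path.*

*Proof.* Call a reward minus $(1-\alpha)u$ its *excess*, and regard retirement as a stream of zero rewards. The discounted reward equals $u$ plus the discounted excess. Control states have excess $0$, except for state $1$ of the goal, whose excess is $(1-\alpha)\delta$.

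Until nature exits, the decision maker follows a winning strategy and then plays the goal arm repeatedly. The configuration stays safe throughout.

After the first exit, the decision maker collects that arm's bonus and then takes the other arms in turn. Each is played until it exits, and once more for its bonus. Finally, the slot states are played in decreasing order of reward, and the decision maker retires.

We claim that the excess, counted from and discounted to the stage of the first exit, is at least $\delta$. Put
$$b=\alpha\big(3-(1-\alpha)u\big)\ge2.$$
If some arm never exits, then no excess is negative and the first bonus contributes $b\ge\delta$.

Otherwise, let $x'$ list the states from which the arms exit. Let $D_j$ be the number of non-exit moves from control states between the first exit and the $j$th exit. Thus $0=D_1\le\dots\le D_p=:D$. The excess is at least
$$\sum_{j=1}^p\alpha^{D_j+2(j-1)}\,b+\alpha^D\big(\Pi(x')-\alpha^{2p}u\big)\ \ge\ (1-\alpha^D)\,b+\alpha^D\big(\Lambda(x')-u\big).$$
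If $D=0$, then $x'$ is the safe configuration at the first exit, and the right side equals $\delta$. If $D\ge1$, then (6) shows that it is at least $2(1-\alpha)-(1-\alpha)\ge\delta$. This proves the claim.

If the first exit occurs at stage $t$, the total excess is therefore at least
$$(\alpha^K-\alpha^t)^+\delta+\alpha^t\delta\ge\alpha^K\delta.$$
If there is no exit, the goal arm alone supplies $\alpha^K\delta$. □

### 3.6. Upper Bound (Losing Configurations)

**Proposition 2.** *From a losing configuration, nature has a strategy that uses only deterministic transitions and holds the discounted rewards to at most $u$.*

*Proof.* While the configuration is safe, nature follows a strategy that prevents a win and does not exit. During this phase the goal is in state $0$, so every stage pays $(1-\alpha)u$. If the phase lasts forever, or if the decision maker retires during it, the total is at most $u$.

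Once an unsafe configuration $x$ is reached, nature exits from each arm the next time that arm is played. The decision maker then faces a classical bandit problem with deterministic arms.

Ignore for the moment the goal's extra reward. We use the classical index theorem: it is optimal always to play an arm that maximizes the largest attainable ratio of discounted reward to discounted time (Gittins 1979). This ratio is

- $3$ in a bonus state;
- $\big((1-\alpha)u+3\alpha\big)/(1+\alpha)\in(1,3)$ in a control state;
- the current reward, which is less than $1$, in every other state.

The liquidation schedule is therefore optimal. The goal's extra reward is collected at most once, so by (6) the decision maker earns at most $\Lambda(x)+(1-\alpha)\delta\le u$ from $x$ onward. If $x$ is reached at stage $t$, the total is at most $(1-\alpha^t)u+\alpha^tu=u$. □

### 3.7. Proof of Theorem 1

*Hardness.* Apply Lemma 1 to a fixed EXPTIME-complete language. Choose $\alpha$ so that (2) holds with equality, and set
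$$\theta=(1-\alpha)\delta/8,\qquad\varepsilon=\delta/4.$$
The construction only uses powers of $\alpha$ with polynomially bounded exponents. All data therefore have polynomially many bits and can be computed in polynomial time.

Penalties are nonnegative. A deterministic transition within the nominal support costs at most $\theta\log3$. A strategy that uses only such transitions therefore costs nature at most $\theta\log3/(1-\alpha)<\delta/4$ in total. Propositions 1 and 2 give
$$V\ge u+\tfrac78\delta\ \text{ at $(L+1)$-winning configurations},\qquad V\le u+\tfrac14\delta\ \text{ at losing configurations}.$$
An $\varepsilon$-accurate value at the configuration reached by moving Yes thus decides whether $w\in\mathcal L$.

The initial configuration is $(L+1)$-winning. If the decision maker first plays any arm other than the correct one, nature can answer with a move of the game and then apply Proposition 2. That action is worth at most $u+\delta/4$, and retirement is worth $0$. The correct arm is therefore the only $\varepsilon$-optimal action, and it also decides whether $w\in\mathcal L$. This proves (i).

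For (ii), start from a PSPACE-complete language. Then $L$ is polynomial in $p$, and so are $1/(1-\alpha)$, $1/\theta$, and $1/\varepsilon$.

*Membership.* The right side of (1) is an $\alpha$-contraction on an exponentially large state space. Exponentially many steps of value iteration give error at most $\varepsilon/2$. It suffices to compute each update to accuracy $\varepsilon(1-\alpha)/2$. After the smallest continuation value on the support is subtracted, the argument of the logarithm lies between the smallest positive transition probability and $1$. Polynomially many bits of precision therefore suffice. □

The proof uses the penalty only through the bounds $0$ and $\theta\log3$. The hardness statements therefore also hold in the constraint formulation in which nature may freely choose any law on the nominal support.

## 4. Performance of Index Policies

An *index rule* assigns a number to each state of an arm, using only that arm's data, $\alpha$, and $M$. Whenever it does not retire, it plays an arm with the largest number, with ties going to the lowest label. The numbers need not be efficiently computable.

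**Theorem 2.** *For every index rule and every $\varepsilon>0$, there is an instance with a common penalty parameter, nonnegative rewards, $M=0$, and $V(x)>0$ on which the rule's worst-case value is at most $(4/5+\varepsilon)V(x)$.*

Every index rule thus loses a constant fraction on some instance. The index proposed by Kim and Lim never loses more than a constant fraction.

**Theorem 3.** *For every instance of the model in §2, with arbitrary $\theta^1,\dots,\theta^p$, and every state $x$,*
$$V_G(x)-M\ \ge\ \tfrac35\,\big(V(x)-M\big).$$

The proofs are in Appendices C and D. For Theorem 3, we convert nature's best response to the robust Gittins policy into a random family of strategies that treat the arms independently. Each of these strategies gives an upper bound on $V$.

## 5. Concluding Remarks

Adding an entropy-penalized adversary takes the bandit problem from polynomial time to completeness for exponential time, even with arms of bounded size. Some approximation is therefore unavoidable. The robust Gittins index supplies one, with a guarantee that does not depend on the number of arms, the discount factor, or the levels of ambiguity.

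We have not settled the complexity of the entropy model at fixed relative accuracy. We have also not identified the best ratio in $[3/5,4/5]$ that an index rule can guarantee.

## Appendix A. Proof of Lemma 1

*The machine.* EXPTIME equals alternating polynomial space, and PSPACE equals alternating polynomial time (Chandra et al. 1981). Both classes are closed under complement.

We may therefore take a one-tape alternating machine whose first step reads a *claim bit*. It then verifies that $w\in\mathcal L$ if the bit is $1$, and that $w\notin\mathcal L$ if the bit is $0$. It uses $n=\mathrm{poly}(|w|)\ge|w|$ cells and halts on every branch within $T\le2^{\mathrm{poly}(|w|)}$ steps. In the PSPACE case, $T$ is polynomial.

By marking the head position and walking to the left end of the tape, we may assume that every branching step is binary, occurs at cell $1$, and changes only the control state. The same applies to the step that reads the claim. We also assume that the machine halts at cell $1$ and then remains unchanged.

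Write the machine configuration at time $t$ as $C_t\in\Gamma^n$, where the constant-size alphabet $\Gamma$ also records the head and the control state. The symbol $C_{t+1}(j)$ is determined by the symbols of $C_t$ in cell $j$ and its neighbors. For $j=1$ it also depends on the branch bit.

*Components.* The components Yes, No, and the goal start at $0$ and have edges $0\to1$ and $1\to1$.

Each cell $j$ has three *registers* $R_j^s$, indexed by $s\in\mathbb Z_3$, and each register has a *twin*. Registers and twins are directed cycles on $\Gamma$. All of those belonging to cell $j$ start at $C_0(j)$.

Each cell also has a *clock*. It starts in the state "asleep" and has edges
$$\text{asleep}\to(0,\text{edit}),\qquad(s,\text{edit})\to(s,\text{check})\to(s+1,\text{edit}).$$
Clock $1$ carries an additional bit. Nature chooses this bit each time the clock enters an edit state, and the bit is kept in the following check state.

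*Rules.* We forbid every pattern that violates one of the following rules.

1. Yes and No are not both $1$. Clock $1$ is awake only if one of them is $1$. For $j>1$, clock $j$ is awake only if clock $j-1$ is.
2. Every register equals its twin, except that $R_j^{s+1}$ may differ from its twin while clock $j$ is at $(s,\text{edit})$.
3. If clock $j$ is at $(s,\text{check})$, then each neighboring clock is awake and has counter $s$ or $s+1$.
4. If clock $j$ is at $(s,\text{check})$, then $R_j^{s+1}$ is the symbol that the machine computes from the $s$-registers of cell $j$ and its neighbors. For $j=1$, the branch bit is the state of Yes at the claim step and nature's bit at a universal step. At an existential step, either bit is allowed.
5. The goal is $1$ only if clock $1$ is awake with some counter $s$ and $R_1^s$ shows acceptance.

Each condition involves between two and five components. Each component occurs in a bounded number of conditions, which gives (a). The initial configuration is safe. Every first move other than Yes or No violates rule 1, 2, or 5. After one of these two moves, rule 1 fixes the claim bit permanently.

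*Safe plays simulate the machine.* Let $t_j$ count the transitions of clock $j$ from a check state to an edit state. By rule 3 and induction, the counts of neighboring clocks differ by at most one. Moreover, whenever clock $j$ is in a check state, its neighbors have count $t_j$ or $t_j+1$.

A single move cannot change both a register and its twin. By rule 2, the register $R_j^{t\bmod3}$ is therefore constant while $t_j\in\{t,t+1\}$. Call its value $c_j(t)$. For $t\ge1$, this is also the value it had in the preceding check state.

Rule 4 now shows that $c_j(t+1)$ is computed correctly from the values $c_k(t)$ of cell $j$ and its neighbors. Extend arbitrarily the sequence of branch bits used so far in cell $1$, and let $C_0,C_1,\dots$ be the resulting computation. By induction on $t$, we have $c_j(t)=C_t(j)$ whenever $c_j(t)$ is defined.

*A false claim is losing.* When clock $1$ enters an edit state with $t_1=t$, the earlier branch bits are fixed and determine $C_t$. If $C_t$ is universal and rejecting, nature chooses a bit that leads to a rejecting configuration. The computation then never accepts, so rule 5 prevents a win.

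*A true claim is winning.* The decision maker wakes the clocks from left to right. For each time $t$, the cells are then processed from left to right. In each cell, the decision maker turns the free register and its twin to the correct symbol and advances the clock twice. At existential steps, an accepting branch is chosen.

All rules hold throughout. In particular, a left neighbor that has already advanced still holds its time-$t$ symbol. When acceptance appears, the decision maker moves the goal. This takes at most
$$L=n+nT(2|\Gamma|+2)+1$$
rounds. □

## Appendix B. Proof of Corollary 1

Use the game for a PSPACE-complete language, and put $h=1/(8\max\{Z,L+1\})$. For an integer $K$ to be chosen, let $\beta=1-h/K$ and $\alpha=\beta^K$. Then $h/2\le1-\alpha\le h$, so (2) holds.

Construct the arms of §3.4 with this $\alpha$. Replace each state of reward $r$ by a deterministic chain of $K$ states of reward $r/3$, with the original transition at the end of the chain. Use the discount factor $\beta$. Playing whole chains reproduces the original rewards, multiplied by
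$$\kappa=\frac{1-\alpha}{3(1-\beta)}\ge\frac K6.$$
By Proposition 1, $V\ge\kappa(u+7\delta/8)$ at $L$-winning configurations.

At a losing configuration, let nature apply the strategy of Proposition 2 at the ends of chains. Until an unsafe configuration occurs, each stage pays $(1-\beta)\kappa u$. If all arms are then at the beginnings of their chains, the index argument of Proposition 2 bounds the remaining rewards by $\kappa u$.

Suppose instead that $j$ steps of the current chains have already been played, and that some policy earns $v$ from that point. Starting from the beginnings of the chains, one could play those $j$ steps and then follow that policy. Hence $(1-\beta^j)\kappa u+\beta^jv\le\kappa u$, and again $v\le\kappa u$.

The $k$th completion of a chain occurs no earlier than stage $(k-1)K$. Nature therefore pays at most $\theta\log3/(1-\alpha)$. Since $\delta\ge\zeta h^4/32$, a polynomially large $K$ makes this at most $\kappa\delta/4$.

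Thus $V\le\kappa(u+\delta/4)$ at losing configurations. The ratio $\delta/u$ is at least inverse polynomial, so a fully polynomial-time approximation scheme would decide the language in polynomial time. □

## Appendix C. Proof of Theorem 2

Let $\alpha=(3/5)^{1/n}$ and $\theta=(1-\alpha)^2$, with $n$ large. We use two kinds of arms.

Arm A starts in a state $a$ that pays $1-\alpha$. Its nominal transition is uniform on $a$ and a second state. The second state pays $1/2$ and leads to an absorbing state with reward $0$.

Arm B pays $\frac54(1-\alpha)$ once and $0$ thereafter.

Any deterministic strategy costs nature at most $(1-\alpha)\log2=o(1)$. Compare the numbers that the rule assigns to the initial states of A and B.

*Case 1: A's number is at least B's.* Take A as arm $1$, together with many copies of B. Nature keeps A in state $a$. The rule never plays a copy of B and earns at most $1+o(1)$. Playing the copies in succession earns an amount arbitrarily close to $5/4$.

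*Case 2: B's number is larger.* Take A together with $n$ copies of B. The rule does not play A before stage $n$, and nature moves A out of $a$ at its first play. The rule earns at most
$$\tfrac54\cdot\tfrac25+\tfrac35\cdot\tfrac12+o(1)=\tfrac45+o(1).$$
Alternatively, the decision maker can play A until it has paid $1/2$ and then play the copies of B. If A leaves $a$ after $t\le\infty$ plays, this earns at least
$$1-\alpha^t+\alpha^t\,\frac{1+\alpha}{2}\ge1-o(1).$$

In both cases the ratio is at most $4/5+\varepsilon$ for suitable parameters. □

## Appendix D. Proof of Theorem 3

Subtracting $(1-\alpha)M$ from every reward reduces the statement to the case $M=0$. Fix the initial state, and write $V$ and $V_G$ for the two values there.

*Step 1: Prevailing charges.* The function $z\mapsto V^i(x;z)-z$ is continuous and nonincreasing, and it vanishes exactly for $z\ge G^i(x)$. Continuing is optimal in the one-armed problem whenever $z\le G^i(x)$.

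Along a path $x_0,x_1,\dots$ of arm $i$, define its *charge* and its *fair kernel* by
$$g_n=\max\Big\{0,\min_{k\le n}G^i(x_k)\Big\},\qquad \eta_n(y)\propto\rho^i(x_n,y)\,e^{-\alpha V^i(y;g_n)/\theta^i}.$$
Let $s_n=V^i(x_n;g_n)-g_n\ge0$, so that $s_0=0$. We also have $s_{n+1}=V^i(x_{n+1};g_n)-g_n$, because both sides vanish when the charge drops.

For any $\nu$ supported on the nominal support, expanding the relative entropy and using the one-armed version of (1) gives
$$r^i(x_n)+\theta^i\mathcal R(\nu\mid\rho^i)\ \le\ (1-\alpha)g_n+\theta^i\mathcal R(\nu\mid\eta_n)+s_n-\alpha\,\mathbb E_\nu s_{n+1}.\tag{D1}$$
Equality holds if $g_n\le G^i(x_n)$.

At stage $t$ of the multiarmed problem, let $\bar g_t$ be the charge of the active arm and let $\Delta_t$ be its term $\theta^i\mathcal R(\nu\mid\eta_n)$. Set both to $0$ after retirement.

If an arm is played at stages $t_0<t_1<\cdots$, then $\sum_n\alpha^{t_n}(s_n-\alpha s_{n+1})\le0$. Equality holds if the arm is replayed immediately whenever $s_{n+1}>0$. Summing (D1), we find that the payoff under any pair of strategies is at most
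$$\mathbb E\sum_t\alpha^t\big((1-\alpha)\bar g_t+\Delta_t\big).\tag{D2}$$

Under the robust Gittins policy, each run of consecutive plays of an arm starts with its index equal to its charge. Indeed, if this holds at the start of a run, then throughout the run the charge is at least every other index. The run can therefore end only when the index is at or below the charge. At that point $s=0$, and the new charge is the positive part of the index.

Consequently, (D2) equals the payoff of the robust Gittins policy, and this policy always plays an arm of largest charge.

For $z>0$, let $\tau_i(z)$ be the number of charges above $z$ along the infinite path of arm $i$. Put
$$q_i(z)=\alpha^{\tau_i(z)},\qquad F(z)=\prod_iq_i(z).$$
The function $F$ is nondecreasing. Under every policy, at most $\sum_i\tau_i(z)$ stages have $\bar g_t>z$. Under the robust Gittins policy, exactly the first $\sum_i\tau_i(z)$ stages do.

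Let $\mathbb E$ now denote expectation under the robust Gittins policy and nature's best response. Then
$$V_G=\int_0^\infty\big(1-\mathbb EF(z)\big)\,dz+\sum_t\alpha^t\,\mathbb E\Delta_t.\tag{D3}$$

Let $P^i$ be the law of the path of arm $i$ under its fair kernels. Given any path laws $Q^i\ll P^i$, nature can generate the arms independently according to these laws. By (D2) and the chain rule for relative entropy,
$$V\le\sum_i\theta^i\mathcal R(Q^i\mid P^i)+\int_0^\infty\Big(1-\prod_i\mathbb E_{Q^i}\,q_i(z)\Big)\,dz.\tag{D4}$$

*Step 2: Independent strategies for nature.* Without changing the tie-breaking rule, list the arms so that $\theta^1\ge\dots\ge\theta^p$. Let $P=\bigotimes_iP^i$, and fix $\xi\in(0,1)$.

Define a law $Q$ on paths $\omega=(\omega^1,\dots,\omega^p)$ as follows. Run the robust Gittins policy against nature's best response at all stages $t$ with $\alpha^t\ge\xi$. Then complete each path with its fair kernels.

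We have $dQ/dP=\prod_iD^i$, where $D^i$ is the product of the one-step likelihood ratios at the stages at which arm $i$ is played.

Draw $\omega$ from $Q$, and let $Q^i_\omega$ be the conditional law under $Q$ of path $i$, given $\omega^1,\dots,\omega^{i-1}$. We claim that
$$\mathbb E_Q\sum_i\theta^i\mathcal R(Q^i_\omega\mid P^i)\ \le\sum_{t:\ \alpha^t\ge\xi}\mathbb E\Delta_t.\tag{D5}$$

Let $f_k$ be the density, relative to $P$, of the first $k$ paths under $Q$. Given those paths, $\prod_{i>k}D^i$ is a product of successive likelihood ratios, so its conditional mean under $P$ is one. By Jensen's inequality,
$$\mathbb E_Q\log\frac{f_k}{\prod_{i\le k}D^i}\le\log\mathbb E_P\Big[f_k\prod_{i>k}D^i\Big]=0.$$
By the chain rule, this says that for every $k$,
$$\sum_{i\le k}\mathbb E_Q\mathcal R(Q^i_\omega\mid P^i)\le\sum_{i\le k}\mathbb E_Q\log D^i.$$
Multiply by $\theta^k-\theta^{k+1}\ge0$, with $\theta^{p+1}=0$, and sum over $k$. This proves (D5).

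Next define
$$e(z)=\prod_i\mathbb E_{Q^i_\omega}q_i(z),\qquad \mu(z,\xi)=\mathbb E\Big[\sqrt{F(z)}\,\mathbf 1\{F(z)\ge\xi\}\Big].$$
The variable $F(z)\mathbf 1\{F(z)\ge\xi\}$ is determined by the stages with $\alpha^t\ge\xi$. It therefore has the same law under $Q$ as in the actual play.

Successive conditioning gives $\mathbb E_Q[F(z)/e(z)]\le1$, with the convention $0/0=0$. The Cauchy–Schwarz inequality then yields
$$\mathbb E_Q\big[e(z)\,\mathbf 1\{F(z)\ge\xi\}\big]\ge\mu(z,\xi)^2.\tag{D6}$$

*Step 3: Combining the bounds.* Apply (D4) to the laws $Q^i_\omega$ and rearrange. For almost every $\omega$,
$$\int_0^Ve(z)\,dz\le\sum_i\theta^i\mathcal R(Q^i_\omega\mid P^i)+\int_V^\infty\big(1-e(z)\big)\,dz.$$
We may assume $V>0$, since (D3) gives $V_G\ge0$. Multiply the last inequality by $\mathbf 1\{F(V)\ge\xi\}$ and take expectations. The monotonicity of $F$, together with (D5) and (D6), gives
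$$\int_0^V\mu^2\,dz\le\sum_{t:\ \alpha^t\ge\xi}\mathbb E\Delta_t+\int_V^\infty\big(\mathbb P(F\ge\xi)-\mu^2\big)\,dz.\tag{D7}$$

We integrate (D7) over $\xi\in(0,\lambda)$, where $\lambda=7/10$. Since $\mu^2\ge2\mu-1$,
$$\int_0^\lambda\big(\mathbb P(F\ge\xi)-\mu^2\big)\,d\xi\le\mathbb E\big[\lambda+\min\{F,\lambda\}(1-2\sqrt F)\big]\le1-\mathbb EF.$$
The last inequality holds pointwise. For $F\le\lambda$, it follows from $2F-2F^{3/2}\le8/27<1-\lambda$. For $F\ge\lambda$, it follows from $2\lambda\le1+\sqrt F$.

The integrated entropy term is at most $\sum_t\alpha^t\mathbb E\Delta_t$. Comparison with (D3) now gives
$$V_G\ge\int_0^V\Big(1-\mathbb EF(z)+\int_0^\lambda\mu(z,\xi)^2\,d\xi\Big)\,dz.$$
Since $\mu^2\ge\frac43\mu-\frac49$, the integrand is at least
$$\mathbb E\Big[1-F+\tfrac43\sqrt F\,\min\{F,\lambda\}\Big]-\tfrac{14}{45}.$$
On $[0,\lambda]$, the expression in brackets has minimum $11/12$, attained at $F=1/4$. On $[\lambda,1]$, it is concave and is at least $11/12$ at both endpoints. Therefore
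$$V_G\ge\Big(\tfrac{11}{12}-\tfrac{14}{45}\Big)V=\tfrac{109}{180}\,V\ge\tfrac35\,V.\qquad\square$$
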